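\documentclass[11pt]{article}

\title{The limits of aggregation in geodesic spaces of non-positive curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exm}[thm]{Example}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathcal Y}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ewa}{\theta^{\mathrm{EWA}}_n}

\begin{document}

\maketitle

\begin{abstract}
We study the aggregation of $K$ predictors from $n$ observations when the response lies in a bounded, complete and separable space of non-positive curvature, and error is measured by the squared $L^2$ distance to the regression function. If the best predictor has error $A$, the exponentially weighted aggregate of Paris (2020) has expected error $O(\sqrt A+\ln K/n)$, against $A+O(\ln K/n)$ in the Hilbert case. For each space, we determine the smallest function of $A$ that can appear in a distribution-free bound with vanishing remainder. It is a modulus measuring the failure of the tower property for conditional barycenters. We construct a two-dimensional space in which no estimator avoids the term $\sqrt A$. In the $m$-dimensional space of phylogenetic trees with edge lengths at most one, the optimal order is $A^{1/(2-2^{-m})}$, and no finite non-positively curved Euclidean complex of dimension $m$ has a worse exponent. For the hyperbolic plane and bounded losses, we compute the optimal constant in front of $A$. In tree space and in the hyperbolic plane, the exponentially weighted aggregate is not optimal.
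\end{abstract}

\section{Introduction}

For real responses, an aggregate that predicts as well as the best of $K$ predictors also estimates the regression function as well as the best of them. \citet{Par20} extended the prediction guarantee of the exponentially weighted average (EWA) forecaster to responses in an NPC space, that is, a geodesic space of non-positive curvature in the sense of Alexandrov. The estimation guarantee that follows from his result is weaker than its Euclidean counterpart: the approximation error $A$ is replaced by $\sqrt A$. We ask how far this can be improved, by any method.

The answer is given by one function $\Psi$ attached to the response space, which measures how much a barycenter changes when it is computed in two stages. In every complete and separable NPC space of diameter $D<\infty$, the minimax error is, up to universal constants,
\[\Psi(A)+D^2\min\left(1,\frac{\ln K}{n}\right).\]
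We then study $\Psi$. The Euclidean bound $\Psi(A)\le A$ forces the space to be flat. At the other end, there is a space with $\Psi(A)\sim\sqrt A$ as $A\to0$, where the EWA bound is optimal in order. In between lie the spaces of phylogenetic trees of \citet{bhv}. For rooted trees with $3,4,5,\dots$ leaves and edge lengths at most one, the optimal orders are
\[A^{2/3},\quad A^{4/7},\quad A^{8/15},\quad\dots\]
In particular, no oracle inequality with a finite leading constant holds in these spaces, even for two predictors. In the hyperbolic plane of curvature $-\kappa^2$, with losses bounded by $R^2$, such an inequality does hold, and its optimal constant is $(1+\zeta)^2/(4\zeta)$, where $\zeta=\kappa R\coth(\kappa R)$.

\subsection{Aggregation with responses in an NPC space}

Let $(\Y,\rho)$ be a complete and separable NPC space. Except in the results on manifolds, it has diameter $0<D<\infty$. We write $b(P)$ for the barycenter of a law $P$ on $\Y$, i.e., the minimizer of $z\mapsto\int\rho^2(z,y)\dd P(y)$.

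We observe $n$ independent copies $(X_t,Y_t)$ of a pair $(X,Y)\in\mathcal X\times\Y$, where $\mathcal X$ is a measurable space. The regression function $\theta^\star$ maps $x$ to the barycenter of the law of $Y$ given $X=x$. For measurable $\theta,\theta':\mathcal X\to\Y$, set
\[L(\theta):=\esp[\rho^2(Y,\theta(X))]\quad\mbox{and}\quad d^2(\theta,\theta'):=\esp[\rho^2(\theta(X),\theta'(X))].\]
We are given a dictionary $\Theta$ of at most $K\ge2$ predictors, with approximation error
\[A:=\min_{\theta\in\Theta}d^2(\theta,\theta^\star).\]
An estimator $\theta_n$ is any $\Y$-valued measurable function of the sample and of $x$. It may depend on $\Theta$ and need not belong to it. An oracle inequality is a bound on $\esp[d^2(\theta_n,\theta^\star)]$ in terms of $A$, $K$ and $n$ that is uniform in the law of $(X,Y)$. For $\mathcal X=[0,1]$, we also consider the minimax error
\[\mathcal R_n(K,s):=\sup_{|\Theta|\le K}\ \inf_{\theta_n}\ \sup_{\text{laws with }A\le s}\esp[d^2(\theta_n,\theta^\star)].\]

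\subsection{The exponentially weighted aggregate}

Given $\beta>0$, let $\pi_{t,\theta}$ be probability weights proportional to $\exp(-\beta\sum_{i<t}\rho^2(Y_i,\theta(X_i)))$. The aggregate $\ewa$ is the function $\theta_n$ obtained in two steps:
\begin{align}
\hat\theta_t(x)&:=b\Big(\sum_{\theta\in\Theta}\pi_{t,\theta}\,\delta_{\theta(x)}\Big),\label{eq:forecast}\\
\theta_n(x)&:=b\Big(\frac1{n+1}\sum_{t=1}^{n+1}\delta_{\hat\theta_t(x)}\Big).\label{eq:batch}
\end{align}

\begin{thm}[\citealp{Par20}, Corollaries 2.7 and 3.5, Section 3.3]
\label{thm:paris}
For $\beta=1/(2D^2)$,
\[\esp[L(\ewa)]\le\min_{\theta\in\Theta}L(\theta)+\frac{2D^2\ln K}{n+1}.\]
\end{thm}

In his discussion of barycenter estimation, Paris passes from prediction to estimation through the variance inequality. Here that argument gives $d^2(\theta,\theta^\star)\le L(\theta)-L(\theta^\star)\le2D\,d(\theta,\theta^\star)$, and therefore
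\begin{equation}
\label{eq:paris}
\esp[d^2(\ewa,\theta^\star)]\le 2D\sqrt A+\frac{2D^2\ln K}{n+1}.
\end{equation}
In a Hilbert space, $L(\theta)-L(\theta^\star)=d^2(\theta,\theta^\star)$, so the first term may be replaced by $A$. The theory of aggregation for real responses rests on this identity \citep{Tsy03,JudRigTsy08,RakSriTsy17}.

Rates for regression in metric spaces have been obtained under regularity assumptions, either on the conditional laws \citep{PetMul19,Sch22} or on the regression function \citep{LinMul21}. The later work of \citet{Par21} concerns regret and prediction. It is well known that conditional barycenters lack the tower property; see \citet{Stu02} and the example in \citet[Appendix B.1]{McCHof22}. We know of no earlier improvement of \eqref{eq:paris} beyond constants for singular spaces, and of no earlier lower bound for this problem other than the Euclidean one. The closest result in spirit is the optimal approximation factor found by \citet{BouKanMor19} for density estimation in total variation. The description of a minimax risk by a modulus goes back to \citet{DonLiu91}.

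\subsection{Organisation of the paper}

Section \ref{sec:geom} collects the geometric facts we use and defines $\Psi$. Subsection \ref{subsec:general} gives the general lower and upper bounds. Subsections \ref{subsec:extreme}, \ref{subsec:complex} and \ref{subsec:manifold} treat the extreme cases, finite complexes and manifolds. Subsection \ref{subsec:ewa} returns to the EWA aggregate, and Subsection \ref{subsec:scope} comments on the scope of the results. All proofs are in Appendix \ref{sec:proofs}.

\section{Geometric preliminaries}
\label{sec:geom}

\subsection{NPC spaces and barycenters}

A geodesic space is NPC if, for all points $x,y,z$ and every midpoint $w$ of $x$ and $y$,
\begin{equation}
\label{eq:npc}
\rho^2(z,w)\le\tfrac12\rho^2(z,x)+\tfrac12\rho^2(z,y)-\tfrac14\rho^2(x,y).
\end{equation}
The first three statements below can be found in \citet[Sections 4 and 6]{Stu03}, and the last in \citet[Theorem 14]{Mon06}.

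\begin{thm}
\label{thm:facts}
Let $P,Q$ be boundedly supported laws on a complete and separable NPC space.
\begin{enumerate}
\item The barycenter $b(P)$ exists, is unique, and lies in every closed convex set that carries $P$. It satisfies the variance inequality: for all $z$,
\[\rho^2(z,b(P))\le\int\big(\rho^2(z,y)-\rho^2(b(P),y)\big)\dd P(y).\]
\item For all $z$, $\rho^2(z,b(P))\le\int\rho^2(z,y)\dd P(y)$.
\item We have $\rho(b(P),b(Q))\le W_1(P,Q)$, where $W_1$ is the $1$-Wasserstein distance.
\item A family of bounded closed convex sets with the finite intersection property has a common point.
\end{enumerate}
\end{thm}

Since $W_1$ is at most $D$ times the total variation distance, statement 3 and Pinsker's inequality give
\begin{equation}
\label{eq:pinsker}
\rho^2(b(P),b(Q))\le\tfrac12D^2\,\mathrm{KL}(P\|Q).
\end{equation}

\subsection{Cones, complexes and tree spaces}

The Euclidean cone over a metric space $(\Gamma,\angle)$ is $[0,\infty)\times\Gamma$, with $\{0\}\times\Gamma$ collapsed to an apex, and with metric
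\begin{equation}
\label{eq:cone}
\rho^2((r,\xi),(r',\xi'))=r^2+r'^2-2rr'\cos\min(\pi,\angle(\xi,\xi')).
\end{equation}
It is NPC when $\Gamma$ is a metric graph with no cycle shorter than $2\pi$ \citep[Theorem II.3.14]{BriHaf99}. We call an open ball $B(z,r)$ \emph{conical} if it is isometric to the open ball of radius $r$ about the apex of a Euclidean cone, with $z$ sent to the apex.

A finite Euclidean complex consists of finitely many convex Euclidean polytopes, glued by isometries of faces, with the induced length metric. It can be subdivided into a simplicial complex of the same dimension. We use the following fact \citep[Theorem I.7.16]{BriHaf99}.

\begin{lem}
\label{lem:bh}
Let $z$ be a point of a finite Euclidean simplicial complex. Suppose that, within each simplex containing $z$, every face not containing $z$ is at distance at least $2r$ from $z$. Then $B(z,r)$ is conical.
\end{lem}

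\begin{exm}[Phylogenetic trees]
\label{exm:bhv}
Let $m\ge1$. A clade is a subset $a\subset\{1,\dots,m+2\}$ with $2\le|a|\le m+1$. Two clades are compatible if they are nested or disjoint. Let $\mathcal B_m$ be the set of vectors $x=(x_a)$ with entries in $[0,1]$ whose support consists of pairwise compatible clades. This is a union of $m$-dimensional unit cubes, and we give it the length metric. It is the part of the tree space of \citet{bhv} made of the rooted trees with $m+2$ leaves and interior edge lengths at most one. It is contractible and its vertex links are flag complexes, so it is NPC by Gromov's criterion \citep[Chapter II.5]{BriHaf99}. The space $\mathcal B_1$ is a tripod.
\end{exm}

\subsection{The tower modulus}

A \emph{configuration} consists of random variables $U,V,Y$, each taking finitely many values, with $Y\in\Y$, together with a $\Y$-valued function $p$ of $U$. We write
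\[f:=b(Y|U,V)\quad\mbox{and}\quad g:=b(Y|U)\]
for the barycenters of the conditional laws of $Y$. The \emph{spread} of the configuration is $\esp[\rho^2(p,f)]$ and its \emph{defect} is $\esp[\rho^2(g,f)]$.

\begin{defi}
For $s\ge0$, the tower modulus $\Psi(s)$ of $\Y$ is the supremum of the defects of all configurations with spread at most $s$.
\end{defi}

In a convex subset of a Hilbert space, $g=\esp[f|U]$ is the function of $U$ closest to $f$, so $\Psi(s)\le s$. In general, $g$ can be much farther from $f$ than $p$ is.

\begin{lem}
\label{lem:psi}
For every configuration and every $\Y$-valued function $z$ of $U$,
\begin{equation}
\label{eq:defect}
\esp[\rho^2(g,f)]+\esp[\rho^2(g,z)]\le\esp[\rho^2(Y,z)]-\esp[\rho^2(Y,f)].
\end{equation}
The function $\Psi$ is non-decreasing, concave and uniformly continuous, and $\Psi(s)\le\min(D^2,2D\sqrt s)$.
\end{lem}

\section{Results}

\subsection{The optimal oracle inequality}
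\label{subsec:general}

We begin with the lower bound. It needs only two predictors and a uniformly distributed covariate.

\begin{thm}
\label{thm:lower}
Let $\Y$ be a bounded, complete and separable NPC space, and let $\mathcal X=[0,1]$.
\begin{enumerate}
\item For all $n\ge1$ and $s\ge0$, we have $\mathcal R_n(2,s)\ge\Psi(s)/4$.
\item Let $\varphi$ be non-decreasing with $\varphi(0)=0$. Suppose that, for every dictionary of at most two predictors, there are estimators $\theta_n$ and numbers $r_n\to0$ such that
\[\esp[d^2(\theta_n,\theta^\star)]\le\varphi(A)+r_n\]
for all laws of $(X,Y)$. Then $\varphi\ge\Psi$.
\end{enumerate}
\end{thm}

The proof encodes $V$ in $X$ at a scale that the sample cannot resolve. The data then look as if the regression function were $g$, while it is $f$. The next theorem shows that this is the only obstruction.

\begin{thm}
\label{thm:upper}
Let $\Y$ be a complete and separable NPC space of diameter $D<\infty$. For every dictionary of at most $K$ predictors, every $n\ge1$ and every $\eta\in(0,1]$, there is an estimator such that, for all laws of $(X,Y)$,
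\[\esp[d^2(\theta_n,\theta^\star)]\le(1+\eta)\Psi(A)+\frac{CD^2\ln(2K/\eta)}{\eta n},\]
where $C$ is a universal constant.
\end{thm}

The estimator does not use the value of $A$. It maintains weights on the dictionary and ends with the conversion \eqref{eq:batch}, but its forecast and its weight update are chosen jointly by a minimax argument. The principle of bounding a Bayesian error by a mutual information, and then dualizing to get an algorithm, comes from the literature on sequential decisions \citep{RusVan16,LatGyo21,XuZee23}.

Letting $\eta$ tend to zero slowly shows that $\Psi$ is exactly the smallest $\varphi$ allowed in Theorem \ref{thm:lower}. Together with the classical lower bound on a segment, we obtain the minimax error.

\begin{cor}
\label{cor:minimax}
There are universal constants $c,C>0$ such that, for every complete and separable NPC space of diameter $0<D<\infty$, and all $n\ge1$, $K\ge2$ and $s\ge0$,
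\[c\le\frac{\mathcal R_n(K,s)}{\Psi(s)+D^2\min(1,\ln K/n)}\le C.\]
\end{cor}

\subsection{The two extreme cases}
\label{subsec:extreme}

\begin{thm}
\label{thm:extreme}
Let $\Y$ denote a bounded, complete and separable NPC space.
\begin{enumerate}
\item If \eqref{eq:npc} is strict for one triple of points, then $\lim_{s\downarrow0}\Psi(s)/s\in(1,+\infty]$.
\item If all of $\Y$ is within distance $R$ of one of its points, then $\Psi(s)\le R\sqrt s+\sqrt{2R}\,s^{3/4}$.
\item There is such a space with $R=1$ and $D=2$, made of countably many flat two-dimensional sectors, for which $\Psi(s)\ge\sqrt s$ for all $s\in[0,1]$.
\end{enumerate}
\end{thm}

By statement 1, a single triangle that is not flat rules out oracle inequalities with leading constant one. In the space of statement 3, the bound \eqref{eq:paris}, truncated at $D^2$, has the optimal order simultaneously in $A$, $K$ and $n$. For $A\le1$, its first term can be reduced there by a factor of at most four.

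\subsection{Finite complexes and phylogenetic trees}
\label{subsec:complex}

In a fixed finite complex, the exponent $1/2$ can always be improved. Set
\[\gamma_m:=\frac1{2-2^{-m}}=\frac{2^m}{2^{m+1}-1}.\]

\begin{thm}
\label{thm:complex}
Let $m\ge1$.
\begin{enumerate}
\item Let $\Y$ be a finite NPC Euclidean complex of dimension $m$. There is a constant $C_\Y$ such that $\Psi(s)\le C_\Y s^{\gamma_m}$ for all $s>0$. Moreover, for each $s>0$ there is a map $z_s:\Y\to\Y$ such that the EWA aggregate of the dictionary $\{z_s\circ\theta:\theta\in\Theta\}$, with $\beta=1/(2D^2)$, satisfies
\[\esp[d^2(\theta_n,\theta^\star)]\le C_\Y s^{\gamma_m}+\frac{2D^2\ln K}{n+1}\qquad\mbox{whenever }A\le s.\]
\item For the tree space $\mathcal B_m$, there is $c_m>0$ such that $\Psi(s)\ge c_ms^{\gamma_m}$ for all $s\in[0,1]$.
\end{enumerate}
Hence, in $\mathcal B_m$ and for $s\le1$, $\mathcal R_n(K,s)$ is of order $s^{\gamma_m}+\min(1,\ln K/n)$, with constants depending only on $m$.
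\end{thm}

The map $z_s$ is explicit. It moves a point to the lowest-dimensional skeleton that is close enough, with one threshold for each dimension. The lower bound uses the tendency of barycenters to stick to singular sets \citep{Hot13}, once in each dimension. Each new dimension squares the defect.

\subsection{Manifolds with curvature bounded below}
\label{subsec:manifold}

Let now $\Y$ be a complete and simply connected Riemannian manifold with sectional curvature in $[-\kappa^2,0]$, where $\kappa>0$. We bound the losses instead of the diameter. Call a law \emph{$R$-bounded} if $\rho(Y,\theta(X))\le R$ almost surely, for all $\theta\in\Theta\cup\{\theta^\star\}$. Set
\[\zeta:=\kappa R\coth(\kappa R)\quad\mbox{and}\quad C_\star:=\frac{(1+\zeta)^2}{4\zeta}.\]
We keep \eqref{eq:forecast} and \eqref{eq:batch}, start from uniform weights, and change the update to
\begin{equation}
\label{eq:prod}
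\pi_{t+1,\theta}:=\pi_{t,\theta}\Big(1+\beta\big\langle\log_{\hat\theta_t(X_t)}Y_t,\ \log_{\hat\theta_t(X_t)}\theta(X_t)\big\rangle\Big).
\end{equation}
This is the multiplicative rule of \citet{CesManSto07} applied to linearized losses. For a related use of second-order updates in Euclidean aggregation, see \citet{Win17}.

\begin{thm}
\label{thm:manifold}
Let $\Y$ be as above and let $R>0$.
\begin{enumerate}
\item For $\eta\in(0,1]$ and $\beta=\eta/(12R^2)$, the update \eqref{eq:prod} gives, for every $R$-bounded law,
\[\esp[d^2(\theta_n,\theta^\star)]\le(1+\eta)C_\star A+\frac{36R^2\ln K}{\eta(n+1)}.\]
\item Let $\Y$ be the hyperbolic plane of curvature $-\kappa^2$, let $\mathcal X=[0,1]$ and let $0\le a<C_\star$. There are two constant predictors and $r>0$ such that, for every $n$ and every estimator, some $R$-bounded law satisfies $\esp[d^2(\theta_n,\theta^\star)]\ge aA+r$.
\end{enumerate}
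\end{thm}

The number $C_\star$ is the constant of Kantorovich's inequality for symmetric matrices with spectrum in $[1,\zeta]$.

\subsection{Discussion: On the EWA aggregate}
\label{subsec:ewa}

The gains in the last two subsections require a change of procedure. They cannot come from a finer analysis of $\ewa$.

\begin{pro}
\label{pro:ewa}
Fix any $\beta>0$ and let $\mathcal X=[0,1]$.
\begin{enumerate}
\item In $\mathcal B_m$, for every $0<s\le1/8$, there are two predictors and a law with $A=s$ such that $\lim_n\esp[d^2(\ewa,\theta^\star)]=\sqrt{s/8}$.
\item In the hyperbolic plane of curvature $-\kappa^2$, for every $1<a<\zeta$, there are two predictors and an $R$-bounded law with $A>0$ such that $\lim_n\esp[d^2(\ewa,\theta^\star)]=aA$.
\end{enumerate}
\end{pro}

For small $\kappa R$, we have $\zeta-1\sim(\kappa R)^2/3$, whereas $C_\star-1\sim(\kappa R)^4/36$. For large $\kappa R$, the ratio $\zeta/C_\star$ tends to $4$.

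\subsection{Discussion: On the scope of the results}
\label{subsec:scope}

Like Theorem \ref{thm:paris}, our bounds are distribution-free. The laws behind the minimax lower bounds depend on $n$, and their conditional distributions oscillate quickly in $x$. They do not exclude better bounds when these distributions are assumed to vary smoothly. The estimator of Theorem \ref{thm:upper} depends on $\Psi$ and comes from an existence argument, so we make no claim about its computational cost. Finally, we have not determined how the constants for $\mathcal B_m$ depend on $m$.

\appendix
\section{Proofs}
\label{sec:proofs}

For a law $P$, we write $F_P(z):=\int\rho^2(z,y)\dd P(y)$.

\subsection{Proof of Lemma \ref{lem:psi}}

The variance inequality, applied given $(U,V)$ and then given $U$, yields
\[\esp[\rho^2(g,f)]\le\esp[\rho^2(Y,g)-\rho^2(Y,f)]\quad\mbox{and}\quad\esp[\rho^2(z,g)]\le\esp[\rho^2(Y,z)-\rho^2(Y,g)].\]
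Their sum is \eqref{eq:defect}. Since $\rho^2(y,\cdot)$ is $2D$-Lipschitz, the choice $z=p$ gives $\Psi(s)\le2D\sqrt s$. Monotonicity and the bound $D^2$ are clear. Given two configurations, choose one by an independent coin toss and record the toss in $U$. This averages both the spreads and the defects, so $\Psi$ is concave. A non-decreasing concave function that is continuous at $0$ is uniformly continuous.

\subsection{Proof of Theorem \ref{thm:lower}}

We use the classical comparison of one law with a mixture of laws, on the event that no two covariates fall in the same cell. The lemma does not require $\Y$ to be bounded.

\begin{lem}
\label{lem:hide}
Consider a configuration with spread $s_0$ and defect $v$. There are a dictionary of at most two predictors on $[0,1]$, a law $P_0$ with $A=0$, and a family $\mathcal P$ of laws with $A\le s_0$, such that for every $n$ and every estimator,
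\[\esp_{P_0}[d^2(\theta_n,\theta^\star)]^{1/2}+\sup_{P\in\mathcal P}\esp_P[d^2(\theta_n,\theta^\star)]^{1/2}\ge\sqrt v.\]
\end{lem}

\begin{proof}
Let $X$ be uniform. Cut $[0,1]$ into intervals $I_u$ of lengths $\prob(U=u)$. On $I_u$, let the predictors $\vartheta_1$ and $\vartheta_2$ take the values of $p$ and $g$ on $\{U=u\}$. Under $P_0$, the response at $x\in I_u$ has the law of $Y$ given $U=u$. Then $\theta^\star=\vartheta_2$ and $A=0$.

For $N\ge1$, cut each $I_u$ into $N$ equal cells. View each cell as a circle, and divide it into arcs labelled by the values of $V$, with lengths proportional to their probabilities given $U=u$. Rotate the labels in each cell, and let $\omega$ be the list of rotation angles. Under $P_{N,\omega}$, the response at a point of $I_u$ with label $j$ has the law of $Y$ given $U=u$ and $V=j$. For every $\omega$, the regression function $\theta^\star_\omega$ satisfies $d^2(\vartheta_1,\theta^\star_\omega)=s_0$. Let $\mathcal P$ be the set of all these laws.

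Draw the angles independently and uniformly, and let $X_0$ be an independent test point. Let $E_N$ be the event that $X_0,\dots,X_n$ lie in distinct cells. Given covariates in $E_N$, their labels are independent, and the label of a point of $I_u$ has the law of $V$ given $U=u$. Therefore
\[\sup_{P\in\mathcal P}\esp_P[d^2(\theta_n,\theta^\star)]\ge\esp'[\rho^2(\theta_n(X_0),f_0)\mathbf 1_{E_N}].\]
Under $\esp'$, the sample is drawn from $P_0$ independently of $(X_0,f_0)$, and $f_0$ given $X_0=x\in I_u$ has the law of $f$ given $U=u$. As $N\to\infty$, $\mathbf 1_{E_N}\to1$ almost surely, so Fatou's lemma removes the indicator. Finally, $\esp'[\rho^2(\vartheta_2(X_0),f_0)]=v$, and Minkowski's inequality gives
\[\sqrt v\le\esp'[\rho^2(\vartheta_2(X_0),\theta_n(X_0))]^{1/2}+\esp'[\rho^2(\theta_n(X_0),f_0)]^{1/2}.\qedhere\]
\end{proof}

Take any configuration with spread at most $s$ and defect $v$. One of the two terms in Lemma \ref{lem:hide} is at least $\sqrt v/2$, so $\mathcal R_n(2,s)\ge v/4$. Under the assumption of statement 2, the lemma gives $\sqrt v\le\sqrt{r_n}+\sqrt{\varphi(s)+r_n}$ for all $n$, so $v\le\varphi(s)$. Taking the supremum over configurations proves both statements.

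\subsection{Proof of Theorem \ref{thm:upper}}

\paragraph{Reduction to countably many values.} Let $S\subset\Y$ be countable and dense, and let $T:\Y\to S$ be a Borel map that moves points by at most $\e$. Replace $Y$ by $T(Y)$ and each $\theta$ by $T\circ\theta$. By statement 3 of Theorem \ref{thm:facts}, this moves $\theta^\star$ by at most $\e$, and so changes $\sqrt A$ by at most $2\e$. Since $\Psi$ is uniformly continuous, we can choose $\e$, independently of the law, so that the final bound changes by at most $D^2/n$. We thus assume that the responses and the predictors take values in $S$. Every object chosen below is then a function of finitely many $S$-valued variables, hence measurable.

\paragraph{One round.} Call $(a,c)\in\R_+^2$ admissible if $\Psi(s)\le as+c$ for all $s\ge0$. Put $B:=(1+1/\eta)D^2$.

\begin{lem}
\label{lem:step}
Let $\pi$ be a positive probability vector on a finite set $I$. For $i\in I$, let $p_i\in\Y$, let $(a_i,c_i)$ be admissible, and put $h_i(y):=(1+\eta)(a_i\rho^2(p_i,y)+c_i)$. There are a point $z\in\Y$ and probability vectors $q(y)$ on $I$, for $y\in S$, such that $q_i(y)\ge\pi_i/2$ and
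\[\rho^2(z,b(P))\le h_i(b(P))+B\int\ln\frac{q_i(y)}{\pi_i}\dd P(y)\]
for all $i\in I$ and all laws $P$ on $S$.
\end{lem}

\begin{proof}
Both sides are continuous in $P$ for total variation, so it suffices to treat finitely supported $P$. Let $\mathcal Q$ be the set of families $q=(q(y))_{y\in S}$ of probability vectors with $q_i(y)\ge\pi_i/2$. It is convex, and compact in the product topology. Let $G_{i,P}(z,q)$ be the left side minus the right side. This function is continuous in $q$, $2D$-Lipschitz in $z$, and convex when $z$ follows a geodesic and $q$ follows a segment.

Fix a finite set $\mathcal F$ of pairs $(i,P)$ and a probability $\nu$ on $\mathcal F$. We first find $(z,q)$ such that $\int G_{i,P}(z,q)\dd\nu\le0$. Draw $(U,V)$ from $\nu$, and then draw $Y$ from the law $V$. Put $f=b(V)=b(Y|U,V)$ and $g=b(Y|U)$, and let $z$ be the barycenter of the law of $Y$. Conditionally on $U=i$, we have a configuration with $p=p_i$. Admissibility therefore gives $(1+\eta)\esp[\rho^2(g,f)]\le\esp[h_U(f)]$. By \eqref{eq:pinsker}, $\esp[\rho^2(z,g)]\le D^2J/2$, where $J$ is the mutual information of $U$ and $Y$. Hence
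\[\esp[\rho^2(z,f)]\le(1+\eta)\esp[\rho^2(g,f)]+(1+1/\eta)\esp[\rho^2(z,g)]\le\esp[h_U(f)]+BJ/2.\]
Take $q_i(y)=\frac12\pi_i+\frac12\prob(U=i|Y=y)$, and $q(y)=\pi$ if $\prob(Y=y)=0$. By concavity of the logarithm,
\[\esp\Big[\ln\frac{q_U(Y)}{\pi_U}\Big]\ge\frac12\big(J+\mathrm{KL}(\mathrm{law}(U)\|\pi)\big)\ge\frac J2.\]
The last two displays give $\int G_{i,P}(z,q)\dd\nu\le0$.

Now consider the vectors of $\R^{\mathcal F}$ that dominate $(G_{i,P}(z,q))_{(i,P)\in\mathcal F}$ coordinatewise for some $(z,q)$. They form a convex set. If it were disjoint from $(-\infty,\delta)^{\mathcal F}$ for some $\delta>0$, a separating hyperplane would give a probability $\nu$ with $\int G_{i,P}(z,q)\dd\nu\ge\delta$ for all $(z,q)$. We have just excluded this. The sets
\[M_{\mathcal F,\delta}:=\Big\{z\in\Y:\min_{q\in\mathcal Q}\max_{(i,P)\in\mathcal F}G_{i,P}(z,q)\le\delta\Big\}\]
are therefore non-empty. They are closed and convex, and they shrink as $\mathcal F$ grows and $\delta$ decreases. By statement 4 of Theorem \ref{thm:facts}, they have a common point $z$. For this $z$, the compact sets $\{q\in\mathcal Q:\max_{\mathcal F}G_{i,P}(z,q)\le\delta\}$ have the finite intersection property. Any $q$ in their intersection has the required property.
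\end{proof}

\paragraph{The estimator.} Suppose that each $i\in I$ comes with a predictor $\vartheta_i\in\Theta$ and an admissible pair $(a_i,c_i)$. Start from a positive probability vector $\pi_1$. At time $t$, for each $x$, apply Lemma \ref{lem:step} to $\pi_t$ and $p_i=\vartheta_i(x)$, making one fixed choice for each value of these inputs. Call the result $\hat\theta_t(x)$ and $q^{t,x}$, and set $\pi_{t+1}:=q^{t,X_t}(Y_t)$. Define $\theta_n$ by \eqref{eq:batch}.

Add an observation $(X_{n+1},Y_{n+1})$, used only in the analysis. Condition on $X_t$ and on the first $t-1$ observations, and take for $P$ the conditional law of $Y_t$. The lemma gives
\[\esp[d^2(\hat\theta_t,\theta^\star)]\le(1+\eta)\big(a_id^2(\vartheta_i,\theta^\star)+c_i\big)+B\,\esp\Big[\ln\frac{\pi_{t+1,i}}{\pi_{t,i}}\Big].\]
Average over $t\le n+1$. The logarithms telescope and $\pi_{n+2,i}\le1$. By statement 2 of Theorem \ref{thm:facts}, for every $i$,
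\begin{equation}
\label{eq:pac}
\esp[d^2(\theta_n,\theta^\star)]\le(1+\eta)\big(a_id^2(\vartheta_i,\theta^\star)+c_i\big)+\frac{B}{n+1}\ln\frac1{\pi_{1,i}}.
\end{equation}

\paragraph{Choice of the admissible pairs.} Let $u:=D^2/(n+1)$. For $1\le k\le n+1$, let $s_k>0$ be the largest $s\le D^2$ with $\Psi(s)\le ku$. A supporting line of $\Psi$ at $s_k$ gives an admissible pair with $a_ks_k+c_k\le ku$. Take $I=\Theta\times\{1,\dots,n+1\}$, and give $(\theta,k)$ an initial weight of at least $1/(Kk(k+1))$.

Apply \eqref{eq:pac} to the best $\theta$ and to $k=\max(1,\lceil\Psi(A)/u\rceil)$. Then $A\le s_k$ and $ku\le\Psi(A)+u$. Since $\ln k\le\eta^2k+2\ln(1/\eta)$,
\[\esp[d^2(\theta_n,\theta^\star)]\le(1+\eta)ku+\frac{2u}\eta\ln(2Kk^2)\le(1+5\eta)(\Psi(A)+u)+\frac{2u}\eta\ln\frac{2K}{\eta^4}.\]
Running the construction with $\eta/5$ in place of $\eta$ completes the proof.

\subsection{Proof of Corollary \ref{cor:minimax}}

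The upper bound follows from Theorem \ref{thm:upper} with $\eta=1$ and from the trivial bound $D^2$. In view of Theorem \ref{thm:lower}, it remains to bound $\mathcal R_n(K,0)$ from below. This is a standard use of Assouad's method \citep[Section 2.7]{Tsy09}.

Identify a geodesic of length $\ell\ge D/2$ with $[-\ell/2,\ell/2]$. Let $M=\lfloor\log_2K\rfloor$ and $\e^2=\min(1,M/n)/16$. Let $X$ be uniform, and cut $[0,1]$ into $M$ equal intervals. For $\omega\in\{-1,1\}^M$, let $Y=\pm\ell/2$ have mean $\omega_j\e\ell/2$ on the $j$th interval. The dictionary consists of the $2^M$ regression functions. Changing one sign moves $\theta^\star$ by $\e\ell$ on one interval. The two corresponding laws of the sample have Kullback--Leibler divergence at most $4n\e^2/M\le1/4$, hence total variation distance at most $1/2$. Since $\rho^2(z,y)+\rho^2(z,y')\ge\rho^2(y,y')/2$ for all $z$, the error of any estimator, averaged over $\omega$, is at least $\e^2\ell^2/8$.

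\subsection{Proof of Theorem \ref{thm:extreme}}

\paragraph{Statement 1.} By concavity, the limit equals $\sup_{s>0}\Psi(s)/s$. Suppose that it is at most one. Let $w$ be the midpoint of $x$ and $y$, let $\sigma:[0,1]\to\Y$ be the geodesic from $w$ to $z$, and let $t\in(0,1)$. Take $U$ constant and $p=\sigma(t)$. With probability $1-t$, let $V=0$ and let $Y$ be uniform on $\{x,y\}$. Otherwise let $V=1$ and $Y=z$.

The law of $f$ is $(1-t)\delta_w+t\delta_z$, whose unique barycenter is $p$. The defect is at most the spread, so $g=\sigma(t)$. Put $\phi(r):=\frac12\rho^2(x,\sigma(r))+\frac12\rho^2(y,\sigma(r))$. By definition of $g$, the function
\[r\mapsto(1-t)\phi(r)+t(1-r)^2\rho^2(w,z)\]
is minimal at $r=t$. As $\phi$ is Lipschitz, it follows that $\phi'(t)=2t\rho^2(w,z)$ for almost every $t$, and that $\phi(1)-\phi(0)=\rho^2(w,z)$. This is equality in \eqref{eq:npc}.

\paragraph{Statement 2.} Consider a configuration with spread $\e^2\le s$ and defect $v$, and put $\tau^2:=\esp[\rho^2(Y,f)]$. Taking for $z$ the center of $\Y$ in \eqref{eq:defect} gives $v+\tau^2\le R^2$. Taking $z=p$ and using Minkowski's inequality on both sides gives
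\[v+(\sqrt v-\e)^2\le(\tau+\e)^2-\tau^2,\]
that is, $v\le(\tau+\sqrt v)\e$. Thus $v\le2R\sqrt s$. Substituting this bound for $v$ on the right gives $v\le R\sqrt s+\sqrt{2R}\,s^{3/4}$.

\paragraph{Statement 3.} For $0<\alpha<\pi/2$, let $\Gamma_\alpha$ be the graph made of two circles of length $2\pi$ joined by a bridge of length $2\alpha$. Let $\xi_\pm$ be the ends of the bridge and $\xi_0$ its midpoint. The closed unit ball $\Y_\alpha$ of the cone over $\Gamma_\alpha$ is NPC. It consists of two flat convex discs joined by a flat sector.

Let $P_\pm$ be uniform on the two points of radius one, in the disc of $\xi_\pm$, that make an angle $\pi/2-\alpha$ with $\xi_\pm$. Then $b(P_\pm)=(\sin\alpha,\xi_\pm)$. The law $P=(P_++P_-)/2$ is invariant under an isometry that exchanges the two discs and fixes only the points $(r,\xi_0)$. Its barycenter is therefore one of these points. All four atoms of $P$ make a right angle with $\xi_0$, so $F_P(r,\xi_0)=1+r^2$, and $b(P)$ is the apex.

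Take $U$ constant, $V$ a uniform sign, $Y$ of conditional law $P_V$, and $p=(\sin\alpha\cos\alpha,\xi_0)$. By \eqref{eq:cone}, the spread is $\sin^4\alpha$ and the defect is $\sin^2\alpha$.

Now glue the spaces $\Y_\alpha$, for rational $\alpha$, at their apexes. The result is a complete and separable NPC space with $R=1$ and $D=2$, in which each $\Y_\alpha$ is closed and convex. Hence $\Psi(s)\ge\sqrt s$ on a dense subset of $[0,1]$, and by continuity on all of it.

\subsection{Proof of Theorem \ref{thm:complex}, statement 1}

The excess loss at the center of a conical ball is at most quadratic.

\begin{lem}
\label{lem:quad}
If $B(z,r)$ is conical and $0<r\le D$, then every law $P$ on $\Y$ satisfies
\[F_P(z)-F_P(b(P))\le\frac{6D}r\rho^2(z,b(P)).\]
\end{lem}

\begin{proof}
Put $f=b(P)$ and $\delta=\rho(z,f)$. If $\delta=0$ or $\delta\ge r/3$, the claim follows because $F_P$ is $2D$-Lipschitz. Otherwise, let $z'$ be the point at distance $2\delta$ from $z$ on the ray of the cone through $f$. By \eqref{eq:cone},
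\[\rho^2(z,w)+\rho^2(z',w)-2\rho^2(f,w)=2\delta^2\qquad\mbox{for all }w\in B(z,r).\]
Let $\lambda=r/(2D)$. Given $y\in\Y$, let $w$ be the point at fraction $\lambda$ of the geodesic from $f$ to $y$. Then $w\in B(z,r)$. For every $x$,
\[\rho^2(x,y)\le\frac{\rho^2(x,w)}\lambda+\frac{\rho^2(w,y)}{1-\lambda},\]
with equality at $x=f$. Hence $\rho^2(z,y)+\rho^2(z',y)-2\rho^2(f,y)\le2\delta^2/\lambda=4D\delta^2/r$. Integrate in $y$ and use $F_P(z')\ge F_P(f)$.
\end{proof}

Rescale so that $D=1$, and subdivide $\Y$ into simplices. Let $\Y_k$ be the $k$-skeleton. Constants below depend only on $\Y$. We may assume that $s$ is small, since otherwise both claims hold with $C_\Y$ large. Put
\[T:=s^{\gamma_m}\quad\mbox{and}\quad\delta_k:=T^{1-2^{-k-1}}\quad(-1\le k\le m).\]
Then $\delta_{-1}=1$, $\delta_k^2=T\delta_{k-1}$ and $\delta_m^2=s$. For small $s$, we also have $\delta_k\le\delta_{k-1}/2$.

Given $p\in\Y$, let $k\ge0$ be the least index with $\dist(p,\Y_k)\le\delta_k$. It exists because $\Y_m=\Y$. Let $z=z_s(p)$ be a point of $\Y_k$ nearest to $p$, chosen measurably.

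If $k\ge1$, the minimality of $k$ gives $\dist(z,\Y_{k-1})\ge\delta_{k-1}/2$. So $z$ is interior to a $k$-simplex $\Sigma$, and all its barycentric coordinates in $\Sigma$ are at least $c\,\delta_{k-1}$. The last statement also holds for $k=0$. In a simplex containing $z$, a face that misses $z$ misses a vertex of $\Sigma$, and the barycentric coordinate of this vertex vanishes on that face. The face is therefore at distance at least $c'\delta_{k-1}$ from $z$. By Lemma \ref{lem:bh}, $B(z,c''\delta_{k-1})$ is conical for some $c''\in(0,1]$.

Apply Lemma \ref{lem:quad}, and note that $\delta_{k-1}\ge\delta_{m-1}=s/T$. For every law $P$,
\begin{equation}
\label{eq:snap}
F_P(z_s(p))-F_P(b(P))\le C\,\frac{\delta_k^2+\rho^2(p,b(P))}{\delta_{k-1}}\le CT\Big(1+\frac{\rho^2(p,b(P))}s\Big).
\end{equation}
Taking $z=z_s(p)$ in \eqref{eq:defect} now gives $\Psi(s)\le2CT$. Likewise, if $d^2(\theta,\theta^\star)\le s$, then \eqref{eq:snap} gives $L(z_s\circ\theta)-L(\theta^\star)\le2CT$. The bound for the aggregate follows from Theorem \ref{thm:paris} and the variance inequality.

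\subsection{Proof of Theorem \ref{thm:complex}, statement 2}

\paragraph{Distances to the axes.} Identify a clade $a$ with the point of $\mathcal B_m$ whose only non-zero coordinate is $x_a=1$. Let $|x|=\rho(x,0)$ be the Euclidean norm, and let $N_a(x)$ be the Euclidean norm of the coordinates of $x$ that are incompatible with $a$. Note that $x_aN_a(x)=0$. We claim that
\begin{equation}
\label{eq:axis}
\rho^2(x,a)=|x|^2+1-2x_a+2N_a(x).
\end{equation}
Consider the map sending $x$ to the vector made of $x_a-N_a(x)$ and of the coordinates $x_{a'}$ with $a'\ne a$ compatible with $a$. It is $1$-Lipschitz on each cube, hence on $\mathcal B_m$, and the right side of \eqref{eq:axis} is the squared distance between the images of $x$ and $a$. Conversely, the segment between these images lifts to a path of the same length, along which the incompatible coordinates shrink proportionally to zero before $x_a$ grows. This proves the claim.

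\paragraph{An affine family of laws.} Consider the clades
\[e_k:=\{1,\dots,k+1\},\qquad w_k:=\{1,k+2\}\quad(1\le k\le m),\qquad w_0:=\{2,3\}.\]
The $e_k$ span a cube $Q$. For $k\ge1$, $w_k$ is incompatible with $e_l$ exactly when $l\le k$, and $w_0$ is incompatible with $e_l$ exactly when $l=1$. The clades $w_1,\dots,w_m$ are pairwise incompatible, and $w_0$ is incompatible with $w_1$.

For $c\in[0,3/2]^m$, define masses
\[\mu_{e_k}:=1,\qquad\mu_{w_0}:=c_1/3,\qquad\mu_{w_1}:=2c_1/3,\qquad\mu_{w_k}:=c_k\quad(k\ge2).\]
Let $\e:=1/(3m)$. Let $P_c$ put mass $\e\mu_a$ on each of these clades $a$, and the remaining mass at $0$. The map $c\mapsto P_c$ is affine. By \eqref{eq:axis}, up to an additive constant,
\[F_{P_c}(x)=|x|^2-2\e\sum_a\mu_a(x_a-N_a(x)).\]

We check that $b(P_c)\in Q$. Let $x'$ be obtained from $x$ by keeping only the coordinates $e_1,\dots,e_m$. Then
\[F_{P_c}(x)-F_{P_c}(x')\ge|x|^2-|x'|^2+2\e\Big(\sum_{k=1}^mN_{e_k}(x)-\sum_{k=0}^m\mu_{w_k}x_{w_k}\Big).\]
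At most one of $x_{w_1},\dots,x_{w_m}$ is positive. If $x_{w_k}>0$ for some $k\ge2$, the last sum is at most $\frac12x_{w_0}+\frac32x_{w_k}\le N_{e_1}(x)+N_{e_k}(x)$. Otherwise it has at most one non-zero term, and it is at most $\max(x_{w_0},x_{w_1})\le N_{e_1}(x)$. In both cases the bracket is non-negative, so the minimizer lies in $Q$.

\paragraph{The barycenter of $P_c$.} For $x\in\R_+^k$, put
\[H_k(x):=\sum_{l=1}^k\Big(x_l-c_l\sqrt{x_1^2+\dots+x_l^2}\Big),\]
and let $\xi_k$ be the minimizer of $|x|^2-2H_k(x)$ over $\R_+^k$. On $Q$, $F_{P_c}(\e x)$ equals $\e^2(|x|^2-2H_m(x))$ up to a constant. We have
\begin{equation}
\label{eq:rec}
\xi_k=\Big(1-\frac{c_k}{|u_k|}\Big)_+u_k,\qquad\mbox{where }u_1:=1\mbox{ and }u_k:=(\xi_{k-1},1)\mbox{ for }k\ge2.
\end{equation}
This is an instance of the composition rule for nested group penalties of \citet{Jen11}, and it can be checked directly. The function $H(x)=H_{k-1}(x_1,\dots,x_{k-1})+x_k$, with $H_0=0$, is positively homogeneous, and $u_k\ne0$ minimizes $|x|^2-2H(x)$. Minimizing along each ray shows that $H(x)\le|u_k||x|$, with equality on the ray through $u_k$. Hence
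\[|x|^2-2H_k(x)\ge|x|^2-2(|u_k|-c_k)|x|,\]
with equality on that ray, and \eqref{eq:rec} follows.

By \eqref{eq:rec}, the coordinates of $\xi_m$ are at most one, so $b(P_c)=\e\xi_m$. For $c=(1,\dots,1)$, the recursion gives $b(P_c)=0$.

\paragraph{The configuration.} Let $U$ be constant, and let $V\in\{0,1\}$ have $\prob(V=1)=t$, with $t$ small. We construct two vectors $c^0,c^1$ such that $\esp[c^V]=(1,\dots,1)$. Write $\xi_k^j$ and $u_k^j$ for the corresponding terms of \eqref{eq:rec}. Start with
\[c_1^0:=1-\frac t2\quad\mbox{and}\quad c_1^1:=1+\frac{1-t}2,\qquad\mbox{so that}\quad\xi_1^0=\frac t2\quad\mbox{and}\quad\xi_1^1=0.\]
For $k\ge2$, put $M_k:=\esp|u_k^V|\ge1$ and $c_k^j:=|u_k^j|/M_k$. Then $\esp[c_k^V]=1$ and
\[\xi_k^j=\lambda_k(\xi_{k-1}^j,1),\qquad\mbox{with the same factor }\lambda_k:=1-1/M_k\mbox{ for }j=0,1.\]
As $t\to0$, induction shows that all $\xi_k^j$ tend to zero. Thus $c_k^j\to1$ for $k\ge2$, and $c^0,c^1\in[0,3/2]^m$ for small $t$. Moreover,
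\[\esp|\xi_1^V|^2\sim t^2/4,\qquad\lambda_k\sim\tfrac12\esp|\xi_{k-1}^V|^2,\qquad\esp|\xi_k^V|^2\sim\lambda_k^2\quad(k\ge2).\]
So $\lambda_k\asymp t^{2^{k-1}}$ and $\esp|\xi_m^V|^2\asymp t^{2^m}$, with constants depending only on $m$. Also,
\[|\xi_m^0-\xi_m^1|=\tfrac t2\lambda_2\cdots\lambda_m\asymp t^{2^m-1}.\]

Let $Y$ have conditional law $P_{c^V}$, and let $p=\e\xi_m^0$. Then $f=\e\xi_m^V$. Since $c\mapsto P_c$ is affine, $g=b(P_{(1,\dots,1)})=0$. The spread is $t\e^2|\xi_m^0-\xi_m^1|^2\asymp t^{2^{m+1}-1}$, and the defect is $\e^2\esp|\xi_m^V|^2\asymp t^{2^m}$. This proves the claim for small $s$. The monotonicity of $\Psi$ extends it to $[0,1]$.

\subsection{Proof of Theorem \ref{thm:manifold}}

\paragraph{Statement 1.} We use three standard facts of Riemannian comparison geometry \citep[see, e.g.,][]{Kar77}. The map $\log_z$ is $1$-Lipschitz. The gradient of $\frac12\rho^2(\cdot,y)$ at $z$ is $-\log_zy$. Its Hessian has spectrum in $[1,\zeta]$ when $\rho(z,y)\le R$.

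As before, add an observation $(X_{n+1},Y_{n+1})$. Fix the best $\theta\in\Theta$. In the tangent space at $z_t:=\hat\theta_t(X_t)$, put
\[u_t:=\log_{z_t}\theta(X_t),\qquad e_t:=\log_{z_t}\theta^\star(X_t),\qquad g_t:=\langle\log_{z_t}Y_t,u_t\rangle.\]
Balls are convex, so $\rho(z_t,Y_t)\le R$ and $|g_t|\le R|u_t|\le2R^2$. The same holds for every predictor, so \eqref{eq:prod} keeps the weights positive. It also preserves their sum, because the barycenter $z_t$ satisfies $\sum_{\vartheta}\pi_{t,\vartheta}\log_{z_t}\vartheta(X_t)=0$. From $\pi_{n+2,\theta}\le1$ and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
\begin{equation}
\label{eq:regret}
\sum_{t=1}^{n+1}g_t\le\beta R^2\sum_{t=1}^{n+1}|u_t|^2+\frac{\ln K}\beta.
\end{equation}

Let $P$ be the law of $Y_t$ given $X_t$ and the past, and let $G_t:=\int\log_{z_t}y\dd P(y)$. The gradient of $F_P/2$ is $-G_t$ at $z_t$ and vanishes at $\theta^\star(X_t)$. The geodesic between these two points stays within distance $R$ of $P$-almost every $y$. Integrating the Hessian along it, in a parallel frame, gives $G_t=He_t$ for a symmetric operator $H$ with spectrum in $[1,\zeta]$. As $(H-1)(\zeta-H)$ is positive semi-definite,
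\[\zeta|e_t|^2+|G_t|^2\le(1+\zeta)\langle G_t,e_t\rangle\le(1+\zeta)\langle G_t,u_t\rangle+|G_t|^2+\frac{(1+\zeta)^2}4|e_t-u_t|^2.\]
Therefore
\[|e_t|^2\le C_\star|e_t-u_t|^2+(1+1/\zeta)\langle G_t,u_t\rangle.\]
Now $\esp\langle G_t,u_t\rangle=\esp[g_t]$, $\esp|e_t-u_t|^2\le A$ and $\esp|u_t|^2\le2\esp|e_t|^2+2A$. Let $W$ be the average over $t\le n+1$ of $\esp|e_t|^2=\esp[d^2(\hat\theta_t,\theta^\star)]$. Using \eqref{eq:regret} and $1+1/\zeta\le2$, we find
\[W\le C_\star A+\frac\eta3(W+A)+\frac{24R^2\ln K}{\eta(n+1)}.\]
Since $C_\star\ge1$ and $(1+\eta/3)/(1-\eta/3)\le1+\eta$, the stated bound holds for $W$. By statement 2 of Theorem \ref{thm:facts}, $\esp[d^2(\theta_n,\theta^\star)]\le W$.

\paragraph{Statement 2.} Let $0<R'<R$ and $\zeta':=\kappa R'\coth(\kappa R')$. Let $\sigma$ be a geodesic line with unit speed. Let $P_\perp$ be uniform on the two points at distance $R'$ from $\sigma(0)$ on the perpendicular line through $\sigma(0)$. Its barycenter is $\sigma(0)$. For either of these points $y$, we have $\cosh(\kappa\rho(y,\sigma(\tau)))=\cosh(\kappa R')\cosh(\kappa\tau)$. Hence
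\begin{equation}
\label{eq:hyp}
F_{P_\perp}(\sigma(\tau))=R'^2+\zeta'\tau^2+O(\tau^4).
\end{equation}

Put $t=1/(1+\zeta')$. Take $U$ constant and $p=\sigma((1-t)\e)$. Let $V$ select the law $P_\perp$ for $Y$ with probability $t$, and the law $\delta_{\sigma(\e)}$ otherwise. The spread is $s_0=t(1-t)\e^2$. By reflection symmetry, $g=\sigma(\tau_\e)$, where $\tau_\e\in[0,\e]$ minimizes
\[tF_{P_\perp}(\sigma(\tau))+(1-t)(\tau-\e)^2.\]
As $t\zeta'=1-t$, \eqref{eq:hyp} gives $\tau_\e=\e/2+o(\e)$. The defect is thus $v=\e^2/4+o(\e^2)$, and $v/s_0\to(1+\zeta')^2/(4\zeta')$ as $\e\to0$.

Choose $R'$ close to $R$, and then $\e\le R-R'$ small, so that $v>as_0$. In the construction of Lemma \ref{lem:hide}, the two predictors are constant. All predictors and regression functions take values in $\sigma([0,\e])$, so all the laws are $R$-bounded. If an estimator had error less than $aA+r$ under each of them, the lemma would give $\sqrt v\le\sqrt r+\sqrt{as_0+r}$. This is false for small $r>0$.

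\subsection{Proof of Proposition \ref{pro:ewa}}

In both examples, $X$ is uniform, and the predictors $\vartheta_1,\vartheta_2$ are constant on each half of $[0,1]$ and satisfy $L(\vartheta_2)<L(\vartheta_1)$. By the law of large numbers, the weight of $\vartheta_2$ tends to one almost surely. Statement 3 of Theorem \ref{thm:facts} and bounded convergence then give $\esp[d^2(\ewa,\theta^\star)]\to d^2(\vartheta_2,\theta^\star)$.

For statement 1, use the convex tripod spanned by the clades $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$, and put $\delta=\sqrt{2s}\le1/2$. On the first half of $[0,1]$, let $Y$ be uniform on the three tips, let $\vartheta_1$ lie on a leg at distance $\delta$ from $0$, and let $\vartheta_2=0$. On the second half, let $Y=\vartheta_1=0$, and let $\vartheta_2$ lie at distance $\sqrt{\delta/2}$ from $0$. Then $\theta^\star=0$, and
\[L(\vartheta_1)-L(\theta^\star)=\frac{\delta^2}2+\frac\delta3>\frac\delta4=L(\vartheta_2)-L(\theta^\star).\]
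Moreover, $A=\delta^2/2=s$ and $d^2(\vartheta_2,\theta^\star)=\delta/4=\sqrt{s/8}$.

For statement 2, use the notation of \eqref{eq:hyp}, with $R'$ chosen so that $\zeta'>a$. On the first half, let $Y$ have law $P_\perp$, with $\vartheta_1=\sigma(\e)$ and $\vartheta_2=\sigma(0)$. On the second half, let $Y=\vartheta_1=\sigma(0)$ and $\vartheta_2=\sigma(\sqrt a\,\e)$. For small $\e$, the law is $R$-bounded, and $L(\vartheta_2)<L(\vartheta_1)$ by \eqref{eq:hyp}. Here $A=\e^2/2$ and $d^2(\vartheta_2,\theta^\star)=aA$.

\end{document}
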